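# Perfect simulation for the Feynman-Kac law without a mixing assumption, at optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact sampler for Feynman-Kac laws on paths of length $P$ whose cost does not depend on any mixing property of the model. For $s$-Hölder log-potentials and a $2s$-Hölder log-kernel on a bounded number of cubes of $\mathbb R^d$, the expected cost is $O(P^{1+d/(d+2s)})$. This is subquadratic in every dimension, and we prove that it is optimal. For a Gaussian directed polymer in a Lipschitz environment, the optimal cost is $P^{7/3}$ up to logarithms.

## 1 Introduction

Let $(E,\mu)$ be a measure space, $M_1$ a probability density, $M$ a transition density, and $G_1,\dots,G_{P-1}$ nonnegative potentials, with $P\ge2$. Write $[n]=\{1,\dots,n\}$. The law to be sampled is $\pi=\gamma/Z$, where
$$
\gamma(dx)=M_1(x_1)\prod_{k=1}^{P-1}G_k(x_k)M(x_k,x_{k+1})\,\mu^{\otimes P}(dx),\qquad 0<Z=\gamma(E^P)<\infty .
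$$

Andrieu, Chopin, Doucet and Rubenthaler [ACDR12, Lemma 3.3] sample $\pi$ exactly by backward coupling, provided that the size of a branching population can be bounded over all conditioning trajectories. They leave the complexity open. Later bounds require a global property of the model:

- Lee, Doucet and Łatuszyński [LDŁ14] obtain $O(P^2)$ under a stability assumption, given a lower bound on a regeneration probability.
- Deligiannidis, Doucet and Rubenthaler [DDR20] obtain $O(P^3)$ when the weights are bounded above and below on the whole space.
- Chan [Cha26] treats scalar linear Gaussian dynamics with log-concave potentials. Under curvature and tail conditions, the cost is $O(P^2)$ for preparation and $O(P^{3/2})$ per draw.

Our assumptions are local. At each time $k\in[P]$ we have finitely many disjoint *cells* $C\subset E$, with known $\mu(C)\in(0,\infty)$. Some pairs $(C,C')$ of cells at consecutive times are listed as *arcs*, and $W$ is the total number of arcs. A *route* is a sequence of cells $(C_1,\dots,C_P)$ joined by arcs. Every cell is assumed to lie on a route.

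Put $H_1=M_1G_1$ and $H_k=G_k$ for $k\ge2$. Let $q_k(x,y)=H_k(x)M(x,y)$ on the sets $C\times C'$ given by the arcs from time $k$, and $q_k=0$ elsewhere. We suppose that $\gamma$ is carried by the routes, so that its density is $\prod_k q_k(x_k,x_{k+1})$.

**Hypothesis 1.** For a known $\kappa$, on every arc, $0<\sup q_k\le\kappa\inf q_k<\infty$.

For $s>0$, the $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the highest ones. Thus $C^1$ means bounded and Lipschitz. The $C^0$ norm is the supremum norm.

**Hypothesis 2.** The cells are cubes of $\mathbb R^d$ and $\mu$ is Lebesgue measure. There are known $s,\Lambda>0$ such that, after rescaling every cell to the unit cube:

- on each cell, $\log H_k$ is a constant plus a function of $C^s$ norm at most $\Lambda$;
- on each arc, $\log M$ is a constant plus a function of $C^{2s}$ norm at most $\Lambda$.

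Neither hypothesis compares the weights of different arcs. The chain may be reducible or metastable.

We use exact real arithmetic. Each of the following costs one unit: an elementary operation, an evaluation of $G_k$, $M_1$ or $M$, a uniform or Gaussian draw, and a draw from $\mu$ conditioned on a cell.

**Theorem 1.1.**

1. *Under Hypothesis 1, for every integer $L\ge1$, one can draw exactly from $\pi$ at expected cost $O\big(W(2\kappa^2)^{L+1}(P+1)^{1+1/L}\big)$. For fixed $\kappa$ and $L=\lceil\sqrt{\log P}\,\rceil$, this is $WP^{1+o(1)}$.*
2. *Under Hypothesis 2, one can draw exactly from $\pi$ at expected cost*
$$O\big(WP^{d/(d+2s)}\big),$$
*with a constant depending only on $d,s,\Lambda$.*
3. *Fix $d,s,\Lambda$. There is $c>0$ such that, for $P$ large and $2\le V\le\exp(P^{1/3})$, the following holds for a system with $V$ cells per time and $W=V(P-1)$ arcs. Any algorithm with total variation error at most $1/10$ on all models satisfying Hypothesis 2 makes, on one of them, at least*
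$$c\,WP^{d/(d+2s)}/(\log V)^2$$
*evaluations in expectation. For Hypothesis 1 with fixed $\kappa>1$, the same bound holds with $s=0$.*

With a bounded number (at least two) of cells per time, the complexity under Hypothesis 2 is therefore $\Theta(P^{1+d/(d+2s)})$. For example, it is $\Theta(P^{4/3})$ when $d=s=1$. Under Hypothesis 1 it is $P^{2+o(1)}$, whereas the cubic bound of [DDR20] concerns the case of a single cell. For comparison, plain rejection from a piecewise polynomial envelope needs relative accuracy $1/P$ and costs $O(WP^{d/s})$. In a related setting, where arc weights are accessible through coins, Blanchet, Jin and Liu [BJL26] sample a route at cost $O(WP^3\log(WP))$.

Unlike [ACDR12] and [LDŁ14], we evaluate the density $M$. Unlike [DDR20], we need to know $\kappa$. The lower bounds are worst-case statements and do not concern models that forget quickly.

Sampling a path on a random grid goes back to Neal [Nea03]. From [DDR20] we take the use of an acceptance denominator that ignores the selected points, and its analysis by Jensen's inequality. Our redrawing step is in the spirit of the exchange algorithm [MGM06]. Interpolation with a Monte Carlo correction, and lower bounds from bumps with random signs, are Bakhvalov's methods [Bak59]; see [HB23] for sampling in fixed dimension. The new ingredients are the one-point condition (2.3) and two sparse families of paths which satisfy it for every realisation of the grid.

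## 2 Densities of random grids

### 2.1 Description of a grid

Fix an integer $N\ge1$ and a number $\lambda\ge1$. A *grid* $\xi$ consists of independent points $\xi_{k,C,m}$, one for each time $k$, each cell $C$ of that time and each *label* $m\in[N]$. The point $\xi_{k,C,m}$ has law $\mu$ conditioned on $C$.

We use a finite family of *patterns*. A pattern $\sigma$ specifies:

- a route $(C_1,\dots,C_P)$;
- a set $S_\sigma\subset[P]$ of *pinned* times, with a label $m_k$ for each $k\in S_\sigma$;
- a function $w_\sigma\ge0$ vanishing outside $C_1\times\dots\times C_P$.

We require
$$
\sum_\sigma w_\sigma=\frac{d\gamma}{d\mu^{\otimes P}}. \tag{2.1}
$$
The pattern *uses* the indices in $I_\sigma=\{(k,C_k,m_k):k\in S_\sigma\}$.

Let $\mu_\sigma^\xi$ be the product measure whose $k$-th factor is $\mu(C_k)\delta_{\xi_{k,C_k,m_k}}$ if $k$ is pinned, and $\mu|_{C_k}$ otherwise. Its expectation over $\xi$ is $\mu^{\otimes P}$ restricted to the route. Set
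$$
Z_\sigma(\xi)=\lambda^{|S_\sigma|}\mu_\sigma^\xi(w_\sigma),\qquad \widehat Z(\xi)=\sum_\sigma Z_\sigma(\xi).
$$
In all our constructions, $0<\widehat Z(\xi)<\infty$ for every $\xi$.

### 2.2 Proposal density

A proposal is made in three steps.

1. Draw a grid $\xi$.
2. Draw $(\sigma,X)$ with law $\lambda^{|S_\sigma|}w_\sigma(x)\mu^\xi_\sigma(dx)/\widehat Z(\xi)$.
3. Form $\xi'$ from $\xi$ by independently redrawing the points indexed by $I_\sigma$.

For a fixed pattern, let $\mathbb P_\sigma$ be the law of $(\xi,\xi')$ obtained from steps 1 and 3 alone. Our reference measure is $\mathbb P_\sigma(d\xi,d\xi')\mu_\sigma^\xi(dx)$, with counting measure on $\sigma$. The proposal has density
$$\lambda^{|S_\sigma|}w_\sigma(x)/\widehat Z(\xi).$$

### 2.3 Target law

The unnormalised target has density $w_\sigma(x)/\widehat Z(\xi')$. Under $\mathbb P_\sigma$, the variable $\xi'$ is a grid independent of $(\xi_u)_{u\in I_\sigma}$, and $\mu_\sigma^\xi$ depends only on the latter points. Hence, by (2.1), for every $f\ge0$,
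$$
\sum_\sigma\int \frac{\mu_\sigma^\xi(fw_\sigma)}{\widehat Z(\xi')}\,d\mathbb P_\sigma
=\gamma(f)\,\mathbb E\big[1/\widehat Z(\xi)\big]. \tag{2.2}
$$

### 2.4 Ratio of the densities

The ratio of the target density to the proposal density is
$$
\alpha=\lambda^{-|S_\sigma|}\,\widehat Z(\xi)/\widehat Z(\xi').
$$

**Definition 2.1.** The family of patterns is *$\lambda$-stable* if, for every grid $\xi$ and every index $u$,
$$
\sum_{\sigma:\,u\in I_\sigma}Z_\sigma(\xi)\le(\lambda-1)\sum_{\sigma:\,u\notin I_\sigma}Z_\sigma(\xi). \tag{2.3}
$$

**Lemma 2.2.** *For a $\lambda$-stable family, $\alpha\le1$.*

*Proof.* Suppose that $\xi$ and $\tilde\xi$ differ only at $u$. The sum on the right of (2.3) is the same for both grids. Therefore
$$\widehat Z(\xi)\le\lambda\sum_{\sigma:\,u\notin I_\sigma}Z_\sigma(\tilde\xi)\le\lambda\widehat Z(\tilde\xi).$$
We pass from $\xi$ to $\xi'$ by $|S_\sigma|$ such changes. ∎

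**Remark 2.3.** Condition (2.3) takes the place of the bound over all trajectories in [ACDR12]. It will be proved in advance, so the algorithm performs no maximisation.

## 3 Perfect simulation algorithm

### 3.1 Rejection step

> **Algorithm 1.**
> Repeat: draw a proposal $(\xi,\sigma,X,\xi')$ and an independent uniform variable $U$ on $[0,1]$.
> Until $U\le\lambda^{-|S_\sigma|}\widehat Z(\xi)/\widehat Z(\xi')$.
> Return $X$.

**Lemma 3.1.** *For a $\lambda$-stable family, the output has law $\pi$. The expected number of trials is at most $\mathbb E[\widehat Z(\xi)]/Z$.*

*Proof.* By Lemma 2.2 and (2.2), one trial satisfies $\mathbb E[f(X)\mathbf 1_{U\le\alpha}]=\gamma(f)\mathbb E[1/\widehat Z]$. An accepted path thus has law $\pi$. The acceptance probability is $Z\,\mathbb E[1/\widehat Z]$, which is at least $Z/\mathbb E[\widehat Z]$ by Jensen's inequality. ∎

The trials are i.i.d. By Wald's identity, the expected total cost is their expected number times the expected cost of one trial.

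### 3.2 Stability without regularity

Assume Hypothesis 1, and set
$$K=\lceil\kappa^2(P+1)^{1/L}\rceil,\qquad N=K^L,\qquad\lambda=1+1/P.$$
Identify the labels with words of length $L$ on the alphabet $[K]$.

A pattern consists of a route and a word $a\in[K]^{P+L-1}$. All times are pinned, with $m_k=(a_k,\dots,a_{k+L-1})$, so that the labels follow the de Bruijn graph. On the route we set $w_\sigma=K^{-(P+L-1)}\prod_kq_k$. Then (2.1) holds.

**Lemma 3.2.** *This family is $\lambda$-stable.*

*Proof.* Let $\sigma$ use $u=(k,C,m)$. Replace the letters $a_k,\dots,a_{k+L-1}$ by any of the $N-1$ words other than $m$. The resulting patterns do not use $u$, and different $\sigma$ give disjoint collections of patterns.

Only the labels at times $k-L+1,\dots,k+L-1$ can change. At most $2L$ factors $q_j$ are affected, each by a ratio of at most $\kappa$. So (2.3) holds with $\kappa^{2L}/(N-1)$ in place of $\lambda-1$. This number is at most $1/P$, because $N\ge\kappa^{2L}(P+1)$. ∎

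*Proof of Theorem 1.1(1).* We have $\mathbb E\widehat Z=\lambda^PZ\le eZ$. The patterns are the paths of a layered graph with $NK$ edges per arc, and $Z_\sigma$ is a product of weights along the path. The forward-backward recursion therefore computes $\widehat Z$ and draws $\sigma$ in $O(WK^{L+1})$ operations. Finally, $K\le2\kappa^2(P+1)^{1/L}$. ∎

### 3.3 Stability around an approximation

We now use the grid only for the error of an approximation. Suppose that we have functions $g_k$, zero off the arcs, and constants $\delta>0$, $\kappa\ge1$, such that on every arc
$$
g_k\le q_k\le(1+\delta)g_k,\qquad 0<\sup g_k\le\kappa\inf g_k<\infty,\qquad 16\kappa^3\delta\le1. \tag{3.1}
$$
Put $r_k=q_k-g_k$, and choose
$$
N=\lceil48\kappa^3\delta^2P\rceil,\qquad\lambda=1+16\kappa^3\delta/N\le2 .
$$

For $\mathcal R\subset[P-1]$, a *run* is a maximal interval of times $\{i,\dots,j\}$ with $i<j$ and $i,\dots,j-1\in\mathcal R$. Distinct runs are disjoint.

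A pattern consists of a route, a set $\mathcal R$, and one label for each run. The pinned times are those belonging to a run, and they carry the label of that run. On the route we set
$$
w_\sigma(x)=N^{-\#\text{runs}}\prod_{k\in\mathcal R}r_k(x_k,x_{k+1})\prod_{k\notin\mathcal R}g_k(x_k,x_{k+1}).
$$
Expanding $\prod_k(g_k+r_k)$ proves (2.1). The patterns with $\mathcal R=\emptyset$ ensure that $\widehat Z>0$.

**Lemma 3.3.** *This family is $\lambda$-stable, and $\mathbb E\widehat Z\le eZ$.*

*Proof.* Let $\sigma$ use $u=(k,C,m)$. Let $\{i,\dots,j\}$ be its run containing $k$, and put $\ell=j-i$. Remove $i,\dots,j-1$ from $\mathcal R$, keeping the route and the other runs. This gives a pattern $\sigma^\circ$ which does not use $u$.

The coordinates $x_i,\dots,x_j$ occur in $\ell$ factors $r$ and in at most two factors $g$ of $w_\sigma$. Bound each of these factors $r$ by $\delta g$. Then move the coordinates from their grid points to arbitrary points of their cells. By (3.1), this changes each of the at most $\ell+2$ factors by a ratio of at most $\kappa$. Averaging over the new points gives
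$$
Z_\sigma(\xi)\le N^{-1}\lambda^{\ell+1}\delta^\ell\kappa^{\ell+2}Z_{\sigma^\circ}(\xi).
$$

For fixed $u,i,j$, the map $\sigma\mapsto\sigma^\circ$ is injective. For each $\ell$, at most $\ell+1$ intervals contain $k$. Put $t=\lambda\kappa\delta\le1/8$. The ratio of the two sums in (2.3) is then at most
$$
\frac{\lambda\kappa^2}{N}\sum_{\ell\ge1}(\ell+1)t^\ell\le\frac{4\lambda\kappa^2t}{N}\le\frac{16\kappa^3\delta}{N}=\lambda-1 .
$$

For the expectation, note that $|S_\sigma|\le2|\mathcal R|$ and
$$g_k+\lambda^2r_k=q_k+(\lambda^2-1)r_k\le\big(1+3(\lambda-1)\delta\big)q_k.$$
Consequently
$$
\mathbb E\widehat Z\le\int\prod_k(g_k+\lambda^2r_k)\,d\mu^{\otimes P}\le Z\exp(48\kappa^3\delta^2P/N)\le eZ. \qquad∎
$$

**Remark 3.4.** The approximation may misjudge the weight of a route by a factor $(1+\delta)^{P-1}$. The lemma corrects this with $O(1+\delta^2P)$ points per cell. Only patterns on the same route are compared, which is why no mixing is needed.

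### 3.4 Cost for Hölder weights

*Proof of Theorem 1.1(2).* All constants in this proof depend only on $d,s,\Lambda$.

*Approximation.* Divide each cell into $n^d$ coarse cubes, and each coarse cube into $n^d$ fine cubes. Interpolate $H_k$ on each fine cube, and $M$ on each product of two coarse cubes belonging to an arc. Use tensor Lagrange interpolation of degree $\lceil2s\rceil$ in each variable, at fixed interior nodes. This costs $O(n^{2d})$ per cell and per arc.

The interpolation operator is linear, bounded in supremum norm, and reproduces the relevant Taylor polynomials. Up to multiplicative constants, $H_k$ and $M$ are bounded below and have bounded $C^s$ and $C^{2s}$ norms. Taylor's formula therefore gives relative errors $O((n^{-2})^s)$ for $H_k$ and $O((n^{-1})^{2s})$ for $M$.

Divide each interpolant by one plus its relative error bound, and call the results $\widetilde H_k$ and $\widetilde M$. For $n$ at least some constant $n_0$, the function $g_k(x,y)=\widetilde H_k(x)\widetilde M(x,y)$ satisfies (3.1) with $\kappa=2e^{4\Lambda}$ and $\delta=c_0n^{-2s}$. Take $n=\max(n_0,\lceil P^{1/(2d+4s)}\rceil)$. Then
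$$
n^{2d}+N=O\big(P^{d/(d+2s)}\big). \tag{3.2}
$$

*Computation of $\widehat Z$.* Let $\chi_k(y)$ be the total weight of the beginnings of patterns which reach $y$ at time $k$ through a factor $g$. Let $\zeta_k(C,m)$ be the total weight of those which reach $\xi_{k,C,m}$ through a factor $r$. We start with $\chi_1=1$ on the cells of time $1$, and $\zeta_1=0$. The recursion is
$$
\begin{aligned}
\nu_k&=\chi_k\,\mu+\sum_{C,m}\lambda\mu(C)\,\zeta_k(C,m)\,\delta_{\xi_{k,C,m}},\\
\chi_{k+1}(y)&=\int\nu_k(dx)\,g_k(x,y),\\
\zeta_{k+1}(C',m)&=\sum_{C:\,(C,C')\text{ arc}}\lambda\mu(C)\Big(\frac{\chi_k(\xi_{k,C,m})}{N}+\zeta_k(C,m)\Big)\,r_k(\xi_{k,C,m},\xi_{k+1,C',m}).
\end{aligned}\tag{3.3}
$$
The two terms in $\nu_k$ correspond to an unpinned time and to the end of a run. The two terms in the last line correspond to the start and to the continuation of a run. Thus $\widehat Z=\nu_P(E)$.

Each $\chi_k$ is a polynomial of bounded degree on every coarse cube. To obtain $\chi_{k+1}$, first compute the boundedly many required moments of $\widetilde H_k\nu_k$ on each coarse cube. This costs $O(n^{2d}+N)$ per cell. Combining them with the coefficients of $\widetilde M$ costs $O(n^{2d})$ per arc. The last line of (3.3) costs $O(N)$ per arc. There are at most $2W$ cells, so the total is $O(W(n^{2d}+N))$.

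*Drawing $(\sigma,X)$.* Read (3.3) backwards, choosing each term with probability proportional to its contribution. The discrete choices cost no more than the forward pass, up to a constant.

A continuous choice is made in one cell, with density proportional to $\chi_P$ or to $\chi_k(\cdot)g_k(\cdot,X_{k+1})$. On a cell, $\chi_k$ is constant or a positive mixture of functions $g_{k-1}(z,\cdot)$. The density therefore varies by a ratio of at most $\kappa^2$. We sample it by rejection from the uniform law, with $\kappa^2$ times its value at the centre as envelope. This takes at most $\kappa^4$ attempts on average.

Lemmas 3.1 and 3.3, together with (3.2), complete the proof. ∎

## 4 Lower bound

Let $E=\mathbb R^d$ with Lebesgue measure. Fix a model $(M_1,M,(G_k^0))$ with path law $\pi^0$, and fix $s\ge0$ and $\varepsilon>0$. Let $\mathcal G$ be the class of models with potentials
$$G_k=G_k^0e^{v_k},\qquad\|v_k\|_{C^s(\mathbb R^d)}\le\varepsilon .$$
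An algorithm knows the fixed model and evaluates the $G_k$ at adaptively chosen points. Its other computations and its randomness are free.

A *unit cube* is a set $z+[0,1)^d$ with $z\in\mathbb Z^d$. A density is *$\Gamma$-flat* if the sum of its suprema over all unit cubes is at most $\Gamma$.

**Hypothesis 3.** There are $b\ge1$ and disjoint sets $T_1,\dots,T_V$, with $V\ge2$, each a finite union of unit cubes, with the following property. For each $i$ there is a Markov chain with path law $Q_i$, whose initial and transition densities are $\Gamma$-flat, such that
$$Q_i(T_i^P)\ge3/4,\qquad \pi^0\ge e^{-b}Q_i\ \text{ on }T_i^P .$$

**Lemma 4.1.** *There is $c>0$, depending only on $d,s,\varepsilon,\Gamma$, with the following property. Assume Hypothesis 3 and $b\le c\sqrt P$. Any algorithm with total variation error at most $1/10$ throughout $\mathcal G$ makes, on some model of $\mathcal G$, at least $cVP^{1+d/(d+2s)}/b^2$ evaluations in expectation.*

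*Proof.* We show that a small bias in random signs forces the path into $T_i$, so that the algorithm must detect this bias.

*Random potentials.* Choose a smooth $\mathbb Z^d$-periodic function $\psi$ with values in $[0,1]$ which vanishes near the boundaries of the unit cubes. Require that $\{\psi<1\}$ have volume at most $1/(40\Gamma)$ in each unit cube. Put
$$n=\lceil P^{1/(d+2s)}\rceil,\qquad\eta=c_1n^{-s},\qquad\Psi(x)=\psi(nx).$$
Divide each unit cube into $n^d$ boxes. Attach a sign to every pair formed by a time $k<P$ and a box in $\bigcup_iT_i$. Let $f_k=\pm\eta\Psi$ on such a box, according to its sign, and $f_k=0$ elsewhere. Set $G_k=G_k^0(1+f_k)$.

The derivatives of order $j$ of $\log(1+f_k)$ are $O(\eta n^j)$, so its $C^s$ norm is $O(c_1)$. Fix $c_1\le1/4$ so small that all these models belong to $\mathcal G$ and $e^{\Gamma c_1^2}-1\le1/320$.

Let $t=40b$ and $\theta=t/(\eta(P-1))$. Since $\eta(P-1)$ is at least a constant times $\sqrt P$, we have $\theta\le1/2$ if $c$ is small. Under $\mathbb P_0$, the signs are independent and centred. Under $\mathbb P_i$, they are independent, with mean $\theta$ in $T_i$ and mean zero elsewhere.

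Put $F(x)=\prod_{k<P}(1+f_k(x_k))$. Then $\pi=F\pi^0/\pi^0(F)$, and
$$\bar F(x):=\mathbb E_iF(x)=\prod_{k<P}\big(1+\eta\theta\,\Psi(x_k)\mathbf 1_{T_i}(x_k)\big).$$

*Paths mostly outside $T_i$.* Let $B_i$ be the set of paths lying in $T_i$ at more than half of the times $k<P$. The sets $B_i$ are disjoint. Outside $B_i$ we have $\bar F\le e^{t/2}$. By Markov's inequality, with $\mathbb P_i$-probability at least $0.95$,
$$\pi^0(F\mathbf 1_{B_i^c})\le20e^{t/2}. \tag{4.1}$$

*Paths in $T_i$.* Flatness gives $Q_i(\Psi(x_k)<1)\le1/40$. Let $A\subset T_i^P$ consist of the paths with $\Psi(x_k)=1$ for at least nine tenths of the times $k<P$. Markov's inequality gives $Q_i(A)\ge3/4-1/4=1/2$. Since $\eta\theta\le1/8$, we have $\bar F\ge e^{0.8t}$ on $A$.

The variable $Y=Q_i(\mathbf 1_AF/\bar F)$ has mean $Q_i(A)\ge1/2$ under $\mathbb P_i$. Let $D(x,x')$ count the times $k<P$ at which two paths are in the same box. Independence of the signs gives
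$$\mathbb E_i[F(x)F(x')]\le\bar F(x)\bar F(x')(1+\eta^2)^{D(x,x')}.$$
Given their past, two independent $Q_i$-chains fall in the same box with probability at most $\Gamma n^{-d}$. Since $\eta^2Pn^{-d}\le c_1^2$, it follows that
$$\operatorname{Var}_iY\le(1+\eta^2\Gamma n^{-d})^P-1\le e^{\Gamma c_1^2}-1\le1/320.$$
By Chebyshev's inequality, $Y\ge1/4$ with probability at least $0.95$. On that event,
$$\pi^0(F)\ge\tfrac14e^{-b+0.8t}. \tag{4.2}$$

When (4.1) and (4.2) both hold, $\pi(B_i^c)\le80e^{-11b}<0.01$. Hence the output $X$ of the algorithm satisfies
$$\mathbb P_i(X\in B_i)\ge0.9\times0.99-0.1>3/4 .$$

*Number of evaluations.* By disjointness, at least $V/2$ indices satisfy $\mathbb P_0(X\in B_i)\le1/2$. For each of them, Pinsker's inequality shows that the relative entropy of the law of $X$ under $\mathbb P_0$, with respect to its law under $\mathbb P_i$, is at least $1/8$.

An evaluation depends on at most one sign, which we may reveal to the algorithm. By the chain rule, a newly revealed sign in $T_i$ contributes $-\frac12\log(1-\theta^2)\le\theta^2$ to the relative entropy of the transcript. The other signs contribute nothing. If $\tau_i$ counts the evaluations in $T_i$, then $\theta^2\mathbb E_0\tau_i\ge1/8$ for each of the indices above. Thus
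$$\mathbb E_0\sum_i\tau_i\ge\frac{V}{16\theta^2}=\frac{V\eta^2(P-1)^2}{16t^2}\ge\frac{cVP^{1+d/(d+2s)}}{b^2}.$$
Some choice of the signs attains at least this average. ∎

## 5 Applications

### 5.1 Separated regions

*Proof of Theorem 1.1(3).* Take disjoint unit cubes $T_1,\dots,T_V$ as cells, with arcs $(T_i,T_i)$. Let $M_1$ be uniform on their union, let $M(x,\cdot)$ be uniform on the unit cube containing $x$, and let $G_k^0=1$.

Then $\pi^0=V^{-1}\sum_iQ_i$, where $Q_i$ is uniform on $T_i^P$. Hypothesis 3 holds with $\Gamma=1$ and $b=1+\log V\le3\log V$. The models of $\mathcal G$ satisfy Hypothesis 2 if $\varepsilon=\Lambda$. They satisfy Hypothesis 1 if $s=0$ and $\varepsilon=\frac12\log\kappa$. Lemma 4.1 gives both bounds. ∎

### 5.2 Directed polymers

We turn to a continuous version of the polymer in [ACDR12]. Here the state space is unbounded and the kernel is everywhere positive.

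Let $E=\mathbb R$ and $M(x,y)=\varphi(y-x)$, where $\varphi$ is the standard Gaussian density. Let $M_1$ be uniform on $[0,P)$. Fix $s,\beta>0$. The environment is any sequence of potentials with $\|\log G_k\|_{C^s(\mathbb R)}\le\beta/2$.

**Theorem 5.1.** *In every such environment, one can draw exactly from $\pi$ at expected cost $O(P^{2+1/(1+2s)}\log^3P)$. Any algorithm with total variation error at most $1/10$ in all these environments needs $\Omega(P^{2+1/(1+2s)}/\log^3P)$ expected evaluations in one of them. The constants depend only on $s$ and $\beta$.*

For the upper bound, multiply the potentials by $e^{-\beta/2}$, so that $e^{-\beta}\le G_k\le1$. Define $h_P=1$ and $h_k=G_k\cdot(\varphi*h_{k+1})$. Put $a=1+3\beta$ and $J=\lceil\log_2P\rceil$. The next lemma is analogous to the logarithmic velocity bounds for action minimisers in [KKS05].

**Lemma 5.2.** *For all $k,x,y$, we have $h_k(y)\le e^{a(1+J|y-x|)}h_k(x)$.*

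*Proof.* Let $v=\log h_k$, $z\ne0$ and $t=\lceil|z|\rceil$. Suppose first that $k+t\le P$, and let $F$ be the convolution of $h_{k+t}$ with the centred Gaussian density of variance $t$. Then $e^{-\beta t}F\le h_k\le F$. The Cauchy–Schwarz inequality gives $F(x+z)^2\le e^{z^2/t}F(x)F(x+2z)$. Therefore
$$2v(x+z)\le v(x)+v(x+2z)+(1+2\beta)t .$$
This also holds when $k+t>P$, because then $-\beta t\le v\le0$.

Write $\Delta(z)=v(x+z)-v(x)$. We have shown that
$$\Delta(z)\le\tfrac12\Delta(2z)+\tfrac12(1+2\beta)(1+|z|).$$
Iterating $J$ times and using $\Delta\le\beta P$ gives
$$\Delta(z)\le\beta+(1+2\beta)(1+J|z|/2)\le a(1+J|z|). \qquad∎$$

*Proof of the upper bound.* We dominate $\gamma$ by a measure of comparable mass, and sample that measure by Algorithm 1.

*Long jumps.* Let $R=\lceil20aJ\rceil$ and $C_i=[i/R,(i+1)/R)$. Call $(C_i,C_j)$ *near* if $|i-j|\le R^2$, and *far* otherwise. On a far pair, $|y-x|\ge R$ and
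$$G_k(x)\varphi(y-x)\le e^{-(|i-j|-1)/2}\le e^{1-R|y-x|/2}.$$
Let $p_k(x,y)$ be the middle expression on far pairs, and $G_k(x)\varphi(y-x)$ on near pairs. The measure $\gamma^+$ with density $M_1\prod_kp_k$ dominates $\gamma$.

We have $h_k(x)\ge\frac12e^{-\beta}\inf_{|x'-x|\le1}h_{k+1}(x')$. With Lemma 5.2, this gives $e\,h_{k+1}(y)\le e^{5aJ|y-x|}h_k(x)$ whenever $|y-x|\ge1$. Hence
$$\int p_k(x,y)h_{k+1}(y)\,dy\le h_k(x)\Big(1+\int_{|z|\ge R}e^{-R|z|/4}dz\Big)\le(1+1/P)\,h_k(x).$$
By induction, $\gamma^+$ has mass at most $eZ$.

*Distant paths.* Let $A=\lceil(\beta+3)P\rceil$, and let $\gamma^{\rm in}$ be the restriction of $\gamma^+$ to $[-A,A)^P$. Let $\gamma^{\rm out}$ have density
$$\sum_{k=2}^P\sum_\pm e^{\pm(x_k-x_1)-(A-P)}$$
with respect to the law of the unweighted walk. This density is at least $1$ outside $[-A,A)^P$, so $\gamma\le\gamma^{\rm in}+\gamma^{\rm out}$.

The measure $\gamma^{\rm out}$ is an explicit mixture of Gaussian walks with drift $\pm1$ up to time $k$, and it can be sampled in $O(P)$ operations. Its mass is at most $2Pe^{3P/2-A}\le e^{-\beta P}\le Z$.

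It therefore suffices to sample the normalisation of $\gamma^{\rm in}+\gamma^{\rm out}$. A final rejection step, which costs $O(P)$, then yields $\pi$ and succeeds with probability at least $1/(e+1)$.

*Sampling the dominating measure.* Apply Section 3.3 to $\gamma^{\rm in}$. There are $O(P\log P)$ cells per time and $O(P^2\log^3P)$ near arcs in total.

On a rescaled near arc, $\log\varphi(y-x)$ is a constant plus a quadratic polynomial with coefficients bounded by $1$. The approximation of Section 3.4 thus applies with constants independent of $P$.

On a far arc the weight is constant, and we take $g_k$ equal to it, so that $r_k=0$. For $k\ge2$, the far arcs contribute
$$\sum_{i:\,|i-j|>R^2}\nu_k(C_i)\,e^{-(|i-j|-1)/2}$$
to $\chi_{k+1}$ on $C_j$; for $k=1$ there is an extra factor $1/P$. Two geometric recursions, one in each direction, compute these sums for all $j$ in time linear in the number of cells. A backward step needs only one pass through the cells and grid points of the preceding time. So the far arcs do not increase the order of the cost.

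Finally, add $\gamma^{\rm out}$ as one more pattern, with no pinned time and with Lebesgue measure on $\mathbb R^P$ as $\mu_\sigma^\xi$. Identity (2.2) holds for $\gamma^{\rm in}+\gamma^{\rm out}$ with the same proof. Only the right side of (2.3) increases, and $\mathbb E\widehat Z$ remains at most $e$ times the total mass. Lemma 3.1 and (3.2) give the stated cost. ∎

*Proof of the lower bound.* We construct an environment with about $P/\log P$ wells. Take $P$ large and $\varepsilon_0\le1/\pi$ small, where $\pi$ denotes the usual constant, and set
$$D=\lceil\varepsilon_0^{-1}\log P\rceil,\qquad U(x)=(\log P)\sin^2(\pi x/D),\qquad\Phi=\varphi*e^U,\qquad G_k^0=e^U/\Phi .$$
All derivatives of $U$ of positive order are bounded by $\pi\varepsilon_0$. In particular, $U$ is $1$-Lipschitz and $e^U/3\le\Phi\le4e^U$. Differentiating
$$\log G_k^0(x)=-\log\int\varphi(z)e^{U(x+z)-U(x)}dz$$
shows that its $C^s$ norm is $O(\varepsilon_0)$. Fix $\varepsilon_0$ so that this norm is at most $\beta/4$, and take $\varepsilon=\beta/4$ in Section 4. Every model of $\mathcal G$ is then an admissible environment.

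The transition density $\Pi(x,y)=\varphi(y-x)e^{U(y)}/\Phi(x)$ is reversible for the measure $\varrho(dx)=e^{U(x)}\Phi(x)dx$. Let $T_i=[(i-1)D,iD)$ for $1\le i\le V=\lfloor P/D\rfloor$. Let $Q_i$ be the law of the $\Pi$-chain started from $\varrho$ conditioned on $T_i$.

We have $\Pi(x,y)\le3\varphi(y-x)e^{|y-x|}$, and the logarithm of the density of $\varrho$ is $2$-Lipschitz. So the initial and transition densities are $\Gamma$-flat for an absolute constant $\Gamma$. Moreover, $\varrho(T_i)$ is at least a constant times $P^2$, since $U$ reaches $\log P$ in $T_i$.

Because $U$ vanishes at the endpoints of $T_i$, we have $U(x)+U(y)\le|y-x|$ for $x\in T_i$ and $y\notin T_i$. Every marginal of $Q_i$ is dominated by $\varrho/\varrho(T_i)$. The probability of ever leaving $T_i$ is thus at most
$$\frac{P}{\varrho(T_i)}\int_{T_i}\int_{T_i^c}e^{U(x)+U(y)}\varphi(y-x)\,dy\,dx\le\frac{2P}{\varrho(T_i)}\int_0^\infty ze^z\varphi(z)\,dz=O(1/P).$$

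The unnormalised density of $\pi^0$ is
$$M_1(x_1)\,e^{U(x_1)-U(x_P)}\prod_{k<P}\Pi(x_k,x_{k+1}).$$
Its total mass is at most $P$, because $0\le U\le\log P$. The initial density of $Q_i$ is at most $\Gamma$, so $\pi^0\ge\Gamma^{-1}P^{-3}Q_i$ on $T_i^P$.

Hypothesis 3 therefore holds with $b=O(\log P)$ and $V$ of order $P/\log P$. Lemma 4.1 completes the proof. ∎
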